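\documentclass[a4paper,10pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp thresholds for presolving the influence maximization problem\\ on general directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two presolving methods for the sampled influence maximization problem: strongly connected nodes aggregation and isomorphic nodes aggregation. Chen, Chen, Dai, Yuan, and Zhang proved that on a complete network with $n$ nodes under the independent cascade model, these methods are likely to leave only $n+1$ variables and two constraints if the arc probabilities are at least of order $\sqrt{\ln n/n}$. We remove the completeness assumption and obtain sharp conditions for this collapse. For networks of arc-connectivity $\alpha n$ and a polynomial number $N$ of scenarios, the smallest arc probability that guarantees the collapse is asymptotic to $\ln(nN)/(\alpha n)$ if $\alpha\ge 1/2$, and to $(1-2\alpha)/(e\alpha\ln n)$ if $\alpha<1/2$. For an arbitrary directed network with arbitrary arc probabilities $\pi_{ij}$ and $N=e^{o(n)}$, the collapse occurs with high probability once the minimum cut for the weights $-\ln(1-\pi_{ij})$ exceeds $(1+\eps)(\ln 2)^2n/\ln(n/\ln(nN))$. The constant $(\ln 2)^2$ is optimal. Just below this value, for polynomial $N$, there are networks on which the two methods remove only a vanishing fraction of the variables.

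\medskip
\noindent{\bf Mathematics Subject Classification} 90C10 $\cdot$ 90C15 $\cdot$ 05C80
\end{abstract}

\section{Introduction}
A product or an opinion adopted by a few members of a social network may reach many others through their contacts. The \emph{influence maximization problem} (IMP) of Kempe et al.~\cite{KKT} asks where such a process should be started. Given a node set $\V$ and a budget $K$, it reads
\[
\max_{\mathcal S\subseteq\V,\ |\mathcal S|\le K}\sigma(\mathcal S),
\]
where $\sigma(\mathcal S)$ is the expected number of nodes eventually activated from the seeds $\mathcal S$. Exact algorithms usually replace the expectation by an average over $N$ sampled scenarios. With $n=|\V|$, this gives an integer program with about $nN$ variables and constraints. We ask how well connected a network has to be for presolving to reduce this program to its smallest possible size.

\subsection{Literature review}
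G\"uney et al.~\cite{Guney} solved the sampled IMP as a \emph{stochastic maximal covering location problem} (SMCLP). For this formulation, Chen et al.~\cite{Chen} proposed the \emph{strongly connected nodes aggregation} (SCNA) and the \emph{isomorphic nodes aggregation} (INA). Their guarantee for the \emph{independent cascade model} (ICM) \cite[Theorem 4.5]{Chen} concerns a complete network with all arc probabilities at least $p$. Under a technical condition on $n$ and $p$, only $n+1$ variables and two linear constraints remain with probability at least
\begin{equation}\label{old}
\bigl(1-n(n-1)(1-p^2)^{n-1}\bigr)^{N}.
\end{equation}
They suggested, on heuristic and experimental grounds, that the two methods are also effective on well-connected networks that are not complete.

The event in \eqref{old} is that every sampled graph is strongly connected. For one sample of the complete network, the threshold $p\sim\ln n/n$ is classical \cite{Palasti,GP}. For undirected networks, a minimum cut of expected size $C\ln n$, with $C$ a large constant, suffices for connectivity; see Alon \cite{Alon} and Karger \cite{Karger}. Karger's analysis also covers Eulerian digraphs. These arguments use the fact that there are only polynomially many nearly minimum cuts. This fails in general digraphs, and it is folklore that sampling can destroy large directed cuts. The union bound over all $2^n$ cuts needs a minimum cut weight of order $n$. We know of no earlier determination of the weight that is actually needed.

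Several of our tools have precedents. Brecht and Colbourn \cite{BC} bounded two-terminal reliability by packing edge-disjoint paths. Lyons et al.~\cite{LPP} used flows to bound passage times and capacities in random networks. Estimating percolation probabilities through the overlap of two random paths is a classical method; see \cite{CD,BPP}. We also use Janson's inequality \cite{JLR} and the sparsity of acyclic flows in simple graphs \cite{KL}. The new ingredients are two estimates, Lemmas \ref{lem:flow} and \ref{lem:second}, which charge the loss along a flow to its \emph{nodes} at an asymptotically optimal rate.

\subsection{Contributions and outline}
Say that the formulation \emph{collapses} if the SCNA and INA leave $n+1$ variables and two linear constraints. Our results are the following.
\begin{itemize}
\item Consider all networks of arc-connectivity at least $\kappa$ whose arc probabilities are at least $p$. The case $\kappa=n-1$ is that of \eqref{old}. Theorems \ref{thm:dense} and \ref{thm:simple} give the conditions in Table~\ref{tab} for the collapse, and show that each is sharp. In the first row, $p^2$ in \eqref{old} becomes $p$, and half of the arcs at every node may be missing. The second row shows that the behavior changes abruptly below $\kappa=n/2$.
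\item For arbitrary networks and arbitrary arc probabilities, Theorem~\ref{thm:weighted} determines the minimum cut weight that guarantees the collapse, up to a factor $1+o(1)$, for all $N=e^{o(n)}$. For polynomial $N$ it is $(\ln2)^2n/\ln n$. At this value, the worst-case number of remaining scenario variables drops from $(1-o(1))nN$ to one.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Sharp conditions for the collapse. The last two rows assume $\ln\ln(nN)=o(\ln\kappa)$.}\label{tab}
\smallskip
\begin{tabular}{ll}
\toprule
Arc-connectivity & Condition on $p$\\
\midrule
$\kappa\ge\lfloor n/2\rfloor$ & $nN(1-p)^\kappa\to0$\\[4pt]
$n/\ln n\ll\kappa\le (n-\sqrt n\ln n)/2$ & $p\ge(1+\eps)\dfrac{n-2\kappa}{e\kappa\ln(n-2\kappa)}$\\[10pt]
$\kappa\le n/\log_2n$ & $p\ge\kappa^{-(1-\eps)\kappa/n}$\\
\bottomrule
\end{tabular}
\end{table}

The first row follows from a standard exploration argument; the main work lies in Theorems \ref{thm:weighted} and \ref{thm:simple}. Section~\ref{sec:model} recalls the model and the presolving methods. Section~\ref{sec:analysis} proves the three theorems, and Section~\ref{sec:end} lists the ranges that remain open. Two lemmas are proved in the appendices.

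\section{Propagation model and problem formulation}\label{sec:model}
A \emph{network} is a digraph $\G=(\V,\A)$ with $n\ge2$ nodes and no loops or parallel arcs. Opposite arcs are allowed. Under the ICM, a \emph{live-arc graph} $\HH$ contains each arc $(i,j)\in\A$ independently with probability $\pi_{ij}$. The \emph{reachability set} $\R(\HH,i)$ consists of the nodes, including $i$, from which there is a directed path to $i$ in $\HH$. Given $N=|\Omega|$ independent live-arc graphs $\G^\omega$, $\omega\in\Omega$, the SMCLP formulation is
\begin{equation}\label{smclp}
\begin{aligned}
\max_{\boldsymbol y,\,\boldsymbol z\ \text{binary}}\quad&\frac1N\sum_{\omega\in\Omega}\sum_{i\in\V}z_i^\omega\\
\text{s.t.}\quad&\sum_{j\in\R(\G^\omega,i)}y_j\ge z_i^\omega,\qquad\forall\,\omega\in\Omega,\ \forall\,i\in\V,\\
&\sum_{j\in\V}y_j\le K.
\end{aligned}
\end{equation}
The SCNA merges the $z$-variables of each strongly connected component of a live-arc graph. The INA merges $z$-variables of different scenarios that have equal reachability sets. Applied exhaustively, they leave $n+Z$ variables and $Z+1$ linear constraints in \eqref{smclp}, where
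\[
Z:=\bigl|\{\R(\G^\omega,i):\omega\in\Omega,\ i\in\V\}\bigr|\in\{1,\dots,nN\}.
\]
Thus the collapse is the event $Z=1$. Let $u$ be the probability that $\HH$ is not strongly connected. Since $i\in\R(\G^\omega,i)$, all reachability sets coincide only if they all equal $\V$. This gives the following identity.

\begin{observation}\label{obs}
$\PP(Z=1)=(1-u)^N\ge1-Nu$.
\end{observation}

Decreasing arc probabilities cannot decrease $u$; we use this monotonicity freely. Give each arc the weight $w_{ij}:=-\ln(1-\pi_{ij})\in[0,\infty]$, and let $\delta^+(X)$ be the set of arcs leaving $X\subseteq\V$. The network is \emph{$\kappa$-arc-connected} if $|\delta^+(X)|\ge\kappa$ whenever $\varnothing\ne X\subsetneq\V$. Its \emph{minimum cut weight} is
\[
\lambda:=\min_{\varnothing\ne X\subsetneq\V}\ \sum_{(i,j)\in\delta^+(X)}w_{ij}.
\]
So $e^{-\lambda}$ is the largest probability that a given cut has no live arc. Limits are taken as $n\to\infty$, and \emph{with high probability} (w.h.p.) means with probability tending to one.

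\section{Theoretical analysis}\label{sec:analysis}
We begin with networks that behave like the complete one. We then treat arbitrary arc probabilities, and finally use tools from both cases for arc-connectivity below $n/2$.

\subsection{Networks of arc-connectivity at least \texorpdfstring{$n/2$}{n/2}}
Large degrees alone make small reachability sets unlikely.

\begin{lemma}\label{lem:explore}
Suppose that all in-degrees and out-degrees of $\G$ are at least $\kappa\ge1$ and that $\pi_{ij}\ge p$ for all $(i,j)\in\A$. With probability at least $1-20n(1-p)^\kappa$, every node of $\HH$ reaches at least $\kappa+1$ nodes and is reached from at least $\kappa+1$ nodes, itself included.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:explore}.
\end{proof}

\begin{theorem}\label{thm:dense}
Let $\kappa\ge\lfloor n/2\rfloor$.
\begin{itemize}
\item[(i)] If all in-degrees and out-degrees are at least $\kappa$ (in particular, if $\G$ is $\kappa$-arc-connected) and all $\pi_{ij}\ge p$, then $u\le20n(1-p)^\kappa$. Hence the formulation collapses w.h.p.\ if $nN(1-p)^\kappa\to0$.
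\item[(ii)] If all in-degrees and out-degrees equal $\kappa$ and all $\pi_{ij}=p$, then $\G$ is $\kappa$-arc-connected and $\PP(Z=1)\le\exp(-nN(1-p)^\kappa)$. Hence the condition in (i) is also necessary for these networks.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We have $2(\kappa+1)>n$. On the event of Lemma~\ref{lem:explore}, the set of nodes reached from $i$ therefore meets $\R(\HH,j)$ for all $i$ and $j$, so $\HH$ is strongly connected.

(ii) A set of $k$ nodes, $1\le k\le\lfloor n/2\rfloor$, has at least $k(\kappa-k+1)\ge\kappa$ leaving arcs, and the same holds for entering arcs. So $\G$ is $\kappa$-arc-connected. If $Z=1$, every node has a live incoming arc in every scenario. These $nN$ events are independent, and each has probability $1-(1-p)^\kappa$.
\end{proof}

For the complete network, $20n(1-p)^{n-1}\le n(n-1)(1-p^2)^{n-1}$ for all $p$ once $n\ge21$. Part (i) thus strengthens \eqref{old}, with no side condition on $p$.

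\begin{remark}\label{rem}
In the setting of (ii), if $\kappa>n/2$ and $0<n(1-p)^\kappa\to0$, then $u=(2+o(1))n(1-p)^\kappa$. This is verified at the end of Appendix~\ref{app:explore}.
\end{remark}

\subsection{Networks with arbitrary arc probabilities}
The constant in this subsection comes from the function
\[
\phi(x):=-x\ln(1-e^{-x}),\qquad x>0.
\]
It increases on $(0,\ln2]$ and decreases on $[\ln2,\infty)$, so its maximum is $(\ln2)^2$. To see this, put $r=e^{-x}$. Then $\phi=\ln r\,\ln(1-r)$ is symmetric about $r=1/2$. Its derivative in $r$ has the sign of $(1-r)\ln(1-r)-r\ln r$, which is strictly concave on $[0,1/2]$ and vanishes at both ends.

An \emph{acyclic $s$--$t$ flow} is a finite flow $f$ from $s$ to $t$ with $0\le f_{ij}\le w_{ij}$ whose support has no directed cycle, no arc entering $s$, and no arc leaving $t$. Let $d_j$ be the flow through node $j$, and let $U:=\{j\ne s,t:d_j>0\}$.

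\begin{lemma}\label{lem:flow}
For every acyclic $s$--$t$ flow of value $\nu>0$ and every $\theta\in(0,1)$,
\[
\PP\bigl(s\notin\R(\HH,t)\bigr)\le\exp\Biggl(-\theta\nu\exp\biggl(-\frac{1}{(1-\theta)\nu}\sum_{j\in U}\phi\bigl((1-\theta)d_j\bigr)\biggr)\Biggr).
\]
\end{lemma}
\begin{proof}
By monotonicity, assume $\pi_{ij}=1-e^{-f_{ij}}$. Number the nodes of the support in topological order as $s=0,1,\dots,\ell=t$. Put $g_j:=1-e^{-(1-\theta)d_j}$ for $j\in U$. Starting from $h_\ell:=\theta$, define backwards
\[
C_j:=\sum_{k>j}f_{jk}h_k\quad(0\le j<\ell),\qquad h_j:=g_jC_j/d_j\quad(0<j<\ell).
\]
By induction, $0\le h_j\le\theta$ and $0\le C_j\le\theta d_j$ for $j\in U$. We claim that for $j\in U$,
\begin{equation}\label{onestep}
e^{-x}+(1-e^{-x})e^{-C_j}\le e^{-h_jx},\qquad 0\le x\le d_j.
\end{equation}
The logarithm of the left side is $-C_j+\ln(1+(e^{C_j}-1)e^{-x})$. It is convex in $x$ and vanishes at $x=0$. At $x=d_j$ it is at most
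\[
-C_j+C_je^{C_j-d_j}\le-C_jg_j=-h_jd_j.
\]
This proves \eqref{onestep}.

Now reveal the arcs entering $1,2,\dots,\ell$ in turn. Let $I_j$ be the set of nodes in $\{0,\dots,j\}$ reached from $s$, and set
\[
x_j:=\sum_{i\in I_{j-1}}f_{ij},\qquad\Phi_j:=\sum_{i\in I_j}\sum_{k>j}f_{ik}h_k.
\]
Given the arcs revealed before step $j$, node $j$ is reached with probability $1-e^{-x_j}$. For $j\in U$ we have $x_j\le d_j$ and $\Phi_j=\Phi_{j-1}-h_jx_j+C_j\mathbf 1[j\in I_j]$. By \eqref{onestep}, $(e^{-\Phi_j})_{0\le j<\ell}$ is a supermartingale. Since $\Phi_0=C_0$ and $\Phi_{\ell-1}=\theta x_\ell$,
\[
\PP\bigl(s\notin\R(\HH,t)\bigr)=\EE e^{-x_\ell}\le\EE e^{-\Phi_{\ell-1}}\le e^{-C_0}.
\]

It remains to bound $C_0$. Let $Q$ be the random path from $s$ to $t$ that chooses each next arc with probability proportional to its flow. By flow conservation, $Q$ visits $j\in U$ with probability $d_j/\nu$. Expanding the recursion and applying Jensen's inequality gives
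\[
C_0=\theta\nu\,\EE\prod_{j\in Q\cap U}g_j\ge\theta\nu\exp\Bigl(\frac1\nu\sum_{j\in U}d_j\ln g_j\Bigr).
\]
The lemma follows because $d_j\ln g_j=-\phi((1-\theta)d_j)/(1-\theta)$.
\end{proof}

Let $0<\nu\le\lambda$ be finite. By the max-flow min-cut theorem, there is an acyclic flow of value $\nu$ from any node to any other. Apply Lemma~\ref{lem:flow} to all pairs starting or ending at one fixed node, and use $\phi\le(\ln2)^2$. For every network and every $\theta\in(0,1)$, this yields
\begin{equation}\label{general}
u\le2n\exp\biggl(-\theta\nu\exp\Bigl(-\frac{(\ln2)^2n}{(1-\theta)\nu}\Bigr)\biggr).
\end{equation}

\begin{theorem}\label{thm:weighted}
Fix $\eps\in(0,1)$, suppose that $\ln N=o(n)$, and let
\[
\Lambda:=\frac{(\ln2)^2\,n}{\ln\bigl(n/\ln(nN)\bigr)}.
\]
\begin{itemize}
\item[(i)] For all networks and arc probabilities with $\lambda\ge(1+\eps)\Lambda$, we have $Z=1$ w.h.p.
\item[(ii)] There are networks and arc probabilities with $\lambda\ge(1-\eps)\Lambda$ for which $Z>1$ w.h.p. If $\ln(nN)=n^{o(1)}$, they even satisfy $Z=(1-o(1))nN$ w.h.p.
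\end{itemize}
\end{theorem}
\begin{proof}
Write $\xi:=n/\ln(nN)$, so that $\xi\to\infty$.

(i) Fix $\theta>0$ so small that $\zeta:=1/((1-\theta)(1+\eps))<1$, and take $\nu=(1+\eps)\Lambda$ in \eqref{general}. Then
\[
Nu\le2nN\exp\Bigl(-\theta(\ln2)^2\,\frac{\xi^{1-\zeta}}{\ln\xi}\,\ln(nN)\Bigr)\to0,
\]
and Observation~\ref{obs} applies.

(ii) Let $k:=\lceil(1-\eps)n/\log_2\xi\rceil$ and $L:=\lfloor(n-2)/k\rfloor$. For large $n$ we have $L\ge(1+\eps)\log_2\xi$. Join $s$ to $t$ by $k$ internally disjoint paths that cover all $n$ nodes and have $L$ or $L+1$ interior nodes each. Give their arcs probability $1/2$. For every interior node $v$, add arcs $(t,v)$ and $(v,s)$ of probability one.

A nonempty proper set with no leaving arc of probability one must contain $s$ and avoid $t$. Hence $\lambda\ge k\ln2\ge(1-\eps)\Lambda$. The $k$ paths are the only simple $s$--$t$ paths, so
\begin{equation}\label{lower}
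u\ge\PP\bigl(s\notin\R(\HH,t)\bigr)\ge(1-2^{-L-1})^k\ge\exp(-n2^{-L})\ge\exp\bigl(-\xi^{-\eps}\ln(nN)\bigr).
\end{equation}
For $N\le n$, the right side tends to one. For $N>n$, it is at least $N^{-2\xi^{-\eps}}$, so $Nu\ge\sqrt n$ for large $n$. In both cases $(1-u)^N\to0$.

Finally, suppose that $\ln(nN)=n^{o(1)}$. The right side of \eqref{lower} again tends to one. Call an interior node $v$ \emph{stranded} in $\HH$ if $s$ does not reach $t$ and the path containing $v$ has a non-live arc both before and after $v$. Then $s$ does not reach $v$, and $v$ does not reach $t$. Every cycle contains $s$ or $t$, so $\{v\}$ is a strongly connected component. In particular, stranded nodes of one scenario have distinct reachability sets. The expected number of nodes of $\HH$ that are not stranded is at most
\[
n\,\PP\bigl(s\in\R(\HH,t)\bigr)+2+2k\sum_{j\ge1}2^{-j}=o(n).
\]
By Markov's inequality, w.h.p.\ the $N$ scenarios contain $(1-o(1))nN$ stranded nodes in total.

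To compare different scenarios, let $W$ be the set of the $k$ in-neighbors of $t$. Let $W^\omega\subseteq W$ contain those whose arc to $t$ is live in $\G^\omega$. These sets are independent and uniformly distributed. If $v$ is stranded in $\G^\omega$, then $\R(\G^\omega,t)\cap W=W^\omega$, and $\R(\G^\omega,v)$ is the union of $\R(\G^\omega,t)$ and a part of the path containing $v$. So $\R(\G^\omega,v)\cap W$ differs from $W^\omega$ in at most one node. Stranded nodes of scenarios $\omega\ne\eta$ can therefore have equal reachability sets only if $|W^\omega\triangle W^\eta|\le2$. The probability that this happens for some pair of scenarios is at most $N^2k^22^{-k}\to0$.
\end{proof}

\subsection{Networks of arc-connectivity below \texorpdfstring{$n/2$}{n/2}}
We return to the hypothesis $\pi_{ij}\ge p$. If $p$ is small, a node must spread its flow over many different neighbors. This allows the constant $(\ln2)^2\approx0.480$ to be replaced by $1/e\approx0.368$.

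\begin{lemma}\label{lem:second}
Let $\G$ be $\kappa$-arc-connected, $\kappa\ge1$, with all $\pi_{ij}=p>0$. Let $S,T\subseteq\V$ be disjoint and nonempty, and let $m\ge1$ satisfy $|\V\setminus(S\cup T)|\le m$. Let $B\ge2$ and $\rho:=B/(B-1)$. The probability that $\HH$ has no path from $S$ to $T$ is at most $\exp(-1/\Gamma)$, where
\[
\Gamma:=\frac{8B^4\exp(4B^2m/\kappa)}{\kappa^2p}\left(2\kappa+2m\sqrt\kappa+\frac{4m}{p}\exp\Bigl(\frac{\rho^2m}{e\kappa p}\Bigr)\right).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:second}.
\end{proof}

\begin{theorem}\label{thm:simple}
Fix $\eps\in(0,1/4]$, suppose that $\ln\ln(nN)=o(\ln\kappa)$, and put $m:=n-2\kappa$. Consider either of the following ranges, with the indicated values $p_c$ and $p_\pm$:
\begin{align*}
\text{(a)}\quad&\frac{\kappa\ln n}{n}\to\infty,\quad m\ge\sqrt n\ln n;&p_c&:=\frac{m}{e\kappa\ln m},&p_\pm&:=(1\pm\eps)p_c;\\
\text{(b)}\quad&\kappa\le\frac n{\log_2n};&p_c&:=\kappa^{-\kappa/n},&p_\pm&:=p_c^{\,1\mp\eps}.
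\end{align*}
\begin{itemize}
\item[(i)] For every $\kappa$-arc-connected network with all $\pi_{ij}\ge p_+$, we have $Z=1$ w.h.p.
\item[(ii)] There are $\kappa$-arc-connected networks for which, with all $\pi_{ij}=p_-$, we have $u\to1$. In particular, $Z>1$ w.h.p.
\end{itemize}
\end{theorem}
\begin{proof}
Note that $\kappa\to\infty$ in both ranges and that $p_c\to0$ in range (a).

\emph{Part (i), range (a).} We can couple $\HH$ so that it contains two independent live-arc graphs $\HH_1$ and $\HH_2$, with arc probabilities $p_1:=\eps p_c/2$ and $p_2:=(1+\eps/2)p_c$. The conclusion of Lemma~\ref{lem:explore} fails for $\HH_1$ with probability at most
\[
20n\exp(-\kappa p_1)\le20n\exp\bigl(-\eps\sqrt n/(2e)\bigr).
\]
Condition on a graph $\HH_1$ for which it holds, and fix nodes $i$ and $j$. Let $S$ be the set of nodes reached from $i$ in $\HH_1$, and let $T:=\R(\HH_1,j)$. If $S$ meets $T$, then $i$ reaches $j$. Otherwise at most $m$ nodes lie outside $S\cup T$, and it suffices to find a path from $S$ to $T$ in $\HH_2$.

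Apply Lemma~\ref{lem:second} to $\HH_2$, with a constant $B$ so large that $\zeta:=\rho^2/(1+\eps/2)<1$. We have
\[
\exp\Bigl(\frac{\rho^2m}{e\kappa p_2}\Bigr)=m^\zeta,\qquad\kappa p_2\ge\frac m{e\ln m},\qquad\frac m\kappa=o(\ln n).
\]
Consequently $\Gamma\le n^{o(1)}(m^{-1}+\kappa^{-1/2}+m^{\zeta-1})\le n^{-c}$ for large $n$, with $c=c(\eps)>0$. Summing over $i$ and $j$ gives
\[
u\le20n\exp\bigl(-\eps\sqrt n/(2e)\bigr)+n^2\exp(-n^c).
\]
Since $\ln N\le n^{o(1)}$, it follows that $Nu\to0$.

\emph{Part (i), range (b).} Here $a:=\ln(1/p_c)=\kappa\ln\kappa/n\le\ln2$. Set
\[
p_0:=p_c^{\,1-\eps/2}\ge\tfrac12,\quad w_0:=-\ln(1-p_0),\quad w:=-\ln(1-p_+),\quad\theta:=1-w_0/w.
\]
Since $p_+-p_0=p_0(e^{\eps a/2}-1)\ge\eps a/4$ and $1-p_+\le a$,
\[
\theta w=\ln\Bigl(1+\frac{p_+-p_0}{1-p_+}\Bigr)\ge\ln(1+\eps/4).
\]
Given $s\ne t$, send $w$ units along each of $\kappa$ arc-disjoint $s$--$t$ paths and cancel all cycles. This gives an acyclic flow of value $\nu=\kappa w$ in which every $d_j$ is a multiple of $w$. For $j\in U$ we therefore have $(1-\theta)d_j\ge w_0\ge\ln2$. As $\phi$ decreases on $[\ln2,\infty)$,
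\[
\frac1{(1-\theta)\nu}\sum_{j\in U}\phi\bigl((1-\theta)d_j\bigr)\le\frac{n\phi(w_0)}{\kappa w_0}=\frac n\kappa\ln\frac1{p_0}=(1-\eps/2)\ln\kappa.
\]
Lemma~\ref{lem:flow} now gives $Nu\le2nN(1+\eps/4)^{-\kappa^{\eps/2}}\to0$.

\emph{Part (ii).} Take integers $1\le k\le\ell\le\kappa$ with $k\ell\ge\kappa$, to be specified below, and let $L:=\lfloor(m-2)/\ell\rfloor$. Partition $\V$ into layers $U_1,\dots,U_L$ of size $\ell$ and two sets $S,T$ of size at least $\kappa+1$. Choose $U_0\subseteq S$ and $U_{L+1}\subseteq T$ of size $\ell$. For $0\le i\le L$, place a $k$-regular bipartite graph directed from $U_i$ to $U_{i+1}$. Also include every arc whose tail is in $T$ or whose head is in $S$.

To check the arc-connectivity, let $\varnothing\ne X\subsetneq\V$. If $X$ splits $S$ or $T$, then $|\delta^+(X)|\ge\kappa$, since both sets induce complete digraphs. If $T\subseteq X$, any node outside $X$ receives more than $\kappa$ arcs from $X$. If $S\cap X=\varnothing$, any node of $X$ sends more than $\kappa$ arcs out of $X$. In the remaining case, $S\subseteq X$ and $T\cap X=\varnothing$. The bipartite graphs decompose into $k\ell\ge\kappa$ arc-disjoint paths from $S$ to $T$, and each of these leaves $X$.

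A minimal path from $S$ to $T$ uses only arcs of the bipartite graphs. Counting these paths gives
\[
1-u\le\ell\,(kp_-)^{L+1}.
\]
In range (a), take $k:=\lfloor1/(ep_-)\rfloor\to\infty$ and $\ell:=\lceil\kappa/k\rceil$. Then $k\le4\kappa/(3\sqrt n)\le\sqrt\kappa$, so $k\le\ell$ as required. Moreover, $\ell\sim(1-\eps)m/\ln m$ and $L\sim\ln m/(1-\eps)$. Hence $1-u\le me^{-L}\to0$. In range (b), take $k:=1$ and $\ell:=\kappa$. Then $L\sim n/\kappa$ and $1-u\le\kappa^{-\eps+o(1)}\to0$.
\end{proof}

For $\kappa=\lfloor\alpha n\rfloor$ and polynomial $N$, Theorems \ref{thm:dense} and \ref{thm:simple} cover every fixed $\alpha\in(0,1)$. The arc probability that guarantees the collapse is asymptotic to
\[
\frac{\ln(nN)}{\alpha n}\quad\text{if }\alpha\ge\frac12,\qquad\qquad\frac{1-2\alpha}{e\alpha\ln n}\quad\text{if }\alpha<\frac12.
\]
Chen et al.~\cite{Chen} illustrated \eqref{old} with a constant $p$. For constant $p\in(0,1)$ and polynomial $N$, Theorem~\ref{thm:weighted} and the inequality $\lambda\ge-\kappa\ln(1-p)$ show that completeness can be replaced by arc-connectivity $C_p\,n/\ln n$. By Theorem~\ref{thm:simple} in range (b), this order is optimal.

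\section{Concluding remarks}\label{sec:end}
We have given sharp conditions, in terms of the minimum cut weight and the arc-connectivity, under which the SCNA and INA leave a single scenario variable. The results depend only on the reachability sets. They therefore apply equally to the budgeted and seed minimization variants to which the two methods were extended in \cite[Section 7]{Chen}.

The thresholds in Theorems \ref{thm:weighted} and \ref{thm:simple} are worst-case thresholds over a class, and a particular network may collapse much earlier. Table~\ref{tab} also omits polylogarithmic $\kappa$ and two transition windows, namely $2\le n-2\kappa<\sqrt n\ln n$ and $n/\log_2n<\kappa=O(n/\ln n)$. Monotonicity in $\kappa$ gives bounds in these windows, but we have not determined the sharp value of $p$ there.

\appendix
\section{Proof of Lemma \ref{lem:explore}}\label{app:explore}
Assume that all $\pi_{ij}=p$. Put $M:=\kappa+1\le n$, $q:=(1-p)^\kappa$, $x:=Mq$, and
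\[
t_k:=\binom Mk(1-p)^{k(M-k)},\qquad1\le k\le M-1.
\]
We may assume $x\le1/8$, since otherwise $20nq>1$.

Explore $\HH$ backwards from a node $i$, which is initially the only discovered node. While some discovered node $v$ is unprocessed, process it as follows. If $z\le M$ nodes have been discovered, then $v$ has at least $M-z$ undiscovered in-neighbors in $\G$. Test the arcs from exactly $M-z$ of them, and discover the tails of the live ones. Given the past, the number of new nodes is binomial with parameters $M-z$ and $p$. The final number $Y$ of discovered nodes thus satisfies $Y\le|\R(\HH,i)|$, and its law depends only on $M$ and $p$. In the complete network on $M$ nodes the exploration finds the whole reachability set, which no live arc enters. Therefore
\[
\PP(Y=k)\le\binom{M-1}{k-1}(1-p)^{k(M-k)}=\frac kM\,t_k.
\]

Fix $h\le\kappa$, and let $\psi(k):=1/k$ for $k\le h$ and $\psi(k):=0$ otherwise. Suppose that $|\R(\HH,j)|\le h$. Every $i\in\R(\HH,j)$ has $\R(\HH,i)\subseteq\R(\HH,j)$, so $\sum_i\psi(|\R(\HH,i)|)\ge1$. Since $\psi$ is nonincreasing,
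\begin{equation}\label{small}
\PP\bigl(\exists j:|\R(\HH,j)|\le h\bigr)\le n\,\EE\psi(Y)\le\frac nM\sum_{k=1}^ht_k.
\end{equation}

We have $t_1=x$ and $t_k=t_{M-k}$. For $2\le k\le M/2$, let $\tau_k:=k(M-k)/(M-1)\ge k/2$. Using $M^{1/(M-1)}\le(2k)^{1/(2k-1)}$ and $k!\ge k^{k/2}$, we obtain
\begin{equation}\label{tk}
t_k\le\frac{M^{k(k-1)/(M-1)}}{k!}\,x^{\tau_k}\le2^{k/2}x^{\tau_k}\le(2x)^{k/2}.
\end{equation}
Hence $\sum_{k=1}^\kappa t_k\le2(x+4x)=10x$, and the right side of \eqref{small} with $h=\kappa$ is at most $10nq$. The same bound holds after reversing all arcs, which proves the lemma.\qed

\medskip
\noindent\emph{Verification of Remark \ref{rem}.} If $i$ does not reach $j$, the set reached from $i$ is disjoint from $\R(\HH,j)$. One of these two sets then has at most $\lfloor n/2\rfloor\le\kappa-1$ nodes. Apply \eqref{small} in both directions with $h=\kappa-1=M-2$. Since $\tau_2\ge4/3$, inequality \eqref{tk} gives $u\le2nq(1+O(x^{1/3}))$, and $x\le nq\to0$.

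Conversely, consider the $2n$ events that a given node has no live incoming arc, or no live outgoing arc. Each has probability $q$, and any two involve at most one common arc. Bonferroni's inequality gives $u\ge2nq-2n^2q^{2-1/\kappa}$. This is $(2-o(1))nq$, because $nq^{1-1/\kappa}=(nq)^{1-1/\kappa}n^{1/\kappa}\to0$.\qed

\section{Proof of Lemma \ref{lem:second}}\label{app:second}
We use Janson's inequality in the following form. Let $I_1,\dots,I_r$ indicate that nonempty sets $E_1,\dots,E_r$ are contained in a random set whose elements are chosen independently. If $X=\sum_ic_iI_i$ with all $c_i>0$, then
\begin{equation}\label{janson}
\PP(X=0)\le\exp\Bigl(-\frac{(\EE X)^2}{2\Delta}\Bigr),\qquad\Delta:=\sum_{(i,j):\,E_i\cap E_j\ne\varnothing}c_ic_j\,\EE[I_iI_j].
\end{equation}
The sum is over ordered pairs and includes $i=j$. For $c_i=1$, see \cite[Theorem 2.14]{JLR}. Integer weights follow by repeating sets, and real weights by scaling and continuity.

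\paragraph{Step 1: a sparse acyclic subgraph.}
Contract $S$ to a node $s$ and $T$ to a node $t$, keeping parallel arcs. By Menger's theorem there are $\kappa$ arc-disjoint $s$--$t$ paths. Choose them with the fewest arcs in total, and let $D$ be their union. Then $D$ is acyclic, since deleting a cycle leaves an integral flow of value $\kappa$. Let $U$ be its set of nodes other than $s$ and $t$, so $|U|\le m$. Each $v\in U$ has equal in-degree and out-degree $k_v\ge1$ in $D$, and there are no parallel arcs inside $U$.

Order $U$ topologically, and put $s$ first and $t$ last. Each gap between consecutive nodes of $U$ is crossed by at most $\kappa$ arcs. The arcs inside $U$ thus have total length at most $m\kappa$, where length is the difference of positions. At most $m\sqrt\kappa$ of them are longer than $\sqrt\kappa$. Since there are no parallel arcs, at most $m\sqrt\kappa$ have length at most $\sqrt\kappa$. Adding the arcs at $s$ and $t$, we get
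\begin{equation}\label{arcs}
|\A(D)|\le2\kappa+2m\sqrt\kappa.
\end{equation}

\paragraph{Step 2: good paths.}
A \emph{forward walk} follows uniformly chosen outgoing arcs of $D$ until it reaches $t$. A \emph{backward walk} follows uniformly chosen incoming arcs until it reaches $s$. The forward walk $Q$ from $s$ equals a given $s$--$t$ path $P$ with probability
\[
\mu(P)=\frac1\kappa\prod_{v\in P\cap U}\frac1{k_v}.
\]
By this product formula, $Q$ uses each arc with probability $1/\kappa$. Given that it uses a particular arc from $i$ to $j$, the rest of $Q$ consists of a backward walk from $i$ and an independent forward walk from $j$.

For $v\in U$, define
\[
a_v:=\max\Bigl\{0,\ln\frac{\rho}{pk_v}\Bigr\},\qquad b_v:=\frac B{k_v}.
\]
Write $a(P)$ and $b(P)$ for their sums over the nodes of a path $P$ that lie in $U$. The walk $Q$ visits $v$ with probability $k_v/\kappa$, and $k\ln(\rho/(pk))\le\rho/(ep)$ for all $k>0$. So $\EE a(Q)\le\rho m/(e\kappa p)$ and $\EE b(Q)\le Bm/\kappa$. Call an $s$--$t$ path $P$ \emph{good} if
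\[
a(P)\le A_1:=\frac{\rho^2m}{e\kappa p}\qquad\text{and}\qquad b(P)\le A_2:=\frac{2B^2m}\kappa.
\]
By Markov's inequality, $Q$ is good with probability at least $1-1/\rho-1/(2B)=1/(2B)$.

Let $|P|$ be the number of arcs of $P$, and let $J(P,P')$ be the number of arcs shared by $P$ and $P'$. We apply \eqref{janson} to $X:=\sum_{P\text{ good}}\mu(P)p^{-|P|}\mathbf1[P\text{ is live}]$, for which
\begin{equation}\label{moments}
\EE X\ge\frac1{2B},\qquad\Delta=\sum_{\substack{P,P'\text{ good}\\ J(P,P')\ge1}}\mu(P)\mu(P')\,p^{-J(P,P')}.
\end{equation}

\paragraph{Step 3: the overlap of two walks.}
For paths $P,P'$ that start in $U\cup\{t\}$ and end at $t$, put
\[
W(P,P'):=e^{-b(P)-b(P')}\prod_{\text{shared arcs }(v,v')}\frac{e^{-a_v}}p.
\]
Let $F(i,j)$ be the expectation of $W$ for independent forward walks from $i$ and $j$. We claim that
\begin{equation}\label{F}
F(i,j)\le B\quad\text{if }i=j\in U,\qquad F(i,j)\le1\quad\text{otherwise}.
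\end{equation}
We use downward induction on the sum of the positions of $i$ and $j$, starting from $F(t,t)=1$.

Suppose that $i\ne j$. By symmetry, let $i$ precede $j$, so that $i\in U$. The first arc of the walk from $i$ cannot be shared. If $j\in U$, at most one of the $k_i$ arcs leaving $i$ ends at $j$. Whether $j\in U$ or $j=t$, induction gives
\[
F(i,j)\le e^{-b_i}\Bigl(1+\frac{B-1}{k_i}\Bigr)\le1.
\]
Suppose that $i=j\in U$. The two walks take the same first arc with probability $1/k_i$. If they take different arcs, the heads are distinct or both equal to $t$. Hence
\[
F(i,i)\le1+\frac{e^{-a_i}}{pk_i}\,B\le1+\frac B\rho=B.
\]
This proves \eqref{F}. By reversing $D$, the same bounds hold for backward walks, where a shared arc $(v,v')$ now contributes the factor $e^{-a_{v'}}/p$.

\paragraph{Step 4: the bound on $\Delta$.}
Let good paths $P,P'$ share an arc $\gamma$. Let $W^+$ be the forward weight of their parts after $\gamma$, and let $W^-$ be the backward weight of their parts before $\gamma$. As $D$ is acyclic, any other shared arc lies before $\gamma$ on both paths or after $\gamma$ on both paths. Therefore
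\begin{equation}\label{split}
p^{-J(P,P')}=p^{-1}\,W^-W^+\exp\bigl(b(P)+b(P')+\Sigma\bigr),
\end{equation}
where $\Sigma$ is the sum of $a_v$ over the heads of the shared arcs before $\gamma$ and the tails of the shared arcs after $\gamma$. These are distinct nodes of $P\cap U$, so $\Sigma\le A_1$. For a fixed $\gamma$, Step 2 and \eqref{F} give
\begin{equation}\label{perarc}
\sum_{P,P'\ni\gamma}\mu(P)\mu(P')\,W^-W^+\le\frac{B^2}{\kappa^2},
\end{equation}
where the sum runs over all pairs of $s$--$t$ paths through $\gamma$.

Call an arc \emph{thin} if it has an endpoint $v\in U$ with $a_v>0$. Such a node has $k_v<\rho/p\le2/p$, so there are at most $4m/p$ thin arcs. Consider a pair in \eqref{moments}. If it shares a thin arc, take that arc as $\gamma$ in \eqref{split}. Otherwise take any shared arc; in this case $\Sigma=0$. Summing \eqref{perarc} over the possible arcs $\gamma$ in the two cases yields
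\[
\Delta\le\frac{B^2e^{2A_2}}{\kappa^2p}\Bigl(|\A(D)|+\frac{4m}p\,e^{A_1}\Bigr).
\]
By \eqref{arcs}, the right side is at most $\Gamma/(8B^2)$. Now \eqref{janson} and \eqref{moments} give $\PP(X=0)\le\exp(-1/\Gamma)$. If $X>0$, then $\HH$ contains a path from $S$ to $T$, which proves the lemma.\qed

\end{document}
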